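\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=2.6cm]{geometry}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\nO}{n_{\mathcal O}}

\begin{document}
\title{The exact deviation constant in robust estimation of kernel means, with application to probability weighted moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many parameters, including the probability weighted moments of extreme value analysis, are means of a symmetric kernel of $m$ independent observations. If the kernel has a finite variance and is $q$-degenerate, median-of-means estimators achieve, with probability $1-\delta$, an error with leading term $c\binom mq\sqrt{v_q}\{\log(1/\delta)/n\}^{q/2}$. Here $v_q$ is the first non-zero Hoeffding variance. The bound of \citet{BNT} has $c\geq 2\e\sqrt{2^q q!}$, while the Gaussian chaos limits of $U$-statistics suggest $c=2^{q/2}$. In this work, we determine the optimal constant $c_q$ for every $q$, through a variational formula. We construct an empirical likelihood estimator that comes arbitrarily close to $c_q$, uniformly over kernels and distributions and without knowing any variance, and we show that no estimator does better. For non-degenerate kernels, $c_1=\sqrt2$. For every $q\geq2$, the constant $c_q$ is strictly smaller than the Gaussian chaos constant $2^{q/2}$, and it grows only like $\sqrt q$. The estimator tolerates adversarial outliers. It also yields a tail index estimator whose finite sample deviations match, to first order, the normal limit of the classical one.
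\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent and identically distributed (i.i.d.) with law $P$ on a measurable space $\mathcal X$, and let $\Psi:\mathcal X^m\to\mathbb R$ be a symmetric square-integrable kernel. Write
\[
\theta=E\{\Psi(X_1,\dots,X_m)\},\qquad v_k=\var\left(E\{\Psi(X_1,\dots,X_m)\mid X_1,\dots,X_k\}\right).
\]
The kernel is called $q$-degenerate if $v_q$ is the first non-zero term of this sequence, and non-degenerate if $q=1$. For instance, when $\Psi$ returns the $k$-th smallest of its arguments and $P$ is continuous, $\theta$ is a multiple of a probability weighted moment (PWM). Such moments are used to fit extreme value distributions, often to data with few finite moments.

The $U$-statistic $U_n$ with kernel $\Psi$ need not concentrate exponentially when only $v_m<\infty$ is assumed. \citet{JL} showed that a median of decoupled $U$-statistics has error of order $\sqrt{v_m}(L/n)^{q/2}$ with probability $1-\delta$, where $L=\log(1/\delta)$. Other robust versions of $U$-statistics were studied by \citet{LCB}, \citet{MW} and \citet{HL}. The closest result to ours is Proposition~3.1 of \citet{BNT}, which brings the right variance $v_q$ into the leading term. For $L\le\lfloor n/m\rfloor$, their median-of-means estimator has, with probability at least $1-\delta$, error at most
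\begin{equation}\label{eq:BNT}
2\e\left\{\binom mq v_q\left(\frac{2m\lceil L\rceil}{n}\right)^{q}+\binom{m-1}{q}v_m\left(\frac{2m\lceil L\rceil}{n}\right)^{q+1}\right\}^{1/2}.
\end{equation}
The leading term has the form
\begin{equation}\label{eq:form}
c\binom mq\sqrt{v_q}\left(\frac Ln\right)^{q/2},
\end{equation}
with $c\geq2\e\sqrt{2^qq!}$. Our aim is to find the smallest possible $c$ in the regime $1\ll L\ll n/m$.

For $m=1$ the answer is $\sqrt2$. It was obtained by \citet{Catoni} for a known variance and by \citet{LV} for an unknown one; see also \citet{DLLO}, \citet{Minsker} and, for other moment classes, \citet{PZ26}. For bounded non-degenerate kernels, $U_n$ itself achieves $\sqrt2$ \citep{Maurer,MY}. To our knowledge, no optimal constant is available for square-integrable kernels of order $m\geq2$. The usual route from two-point testing to optimal estimation \citep{DL,PZ26} needs a linear functional on a convex class of laws. Here $\theta$ is a polynomial in $P$, and the laws under which $\Psi$ is degenerate do not form a convex set in general.

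A natural guess is $c=2^{q/2}$. Indeed, for $\Psi(x_1,\dots,x_q)=x_1\cdots x_q$ and standard normal data, $n^{q/2}U_n$ converges in law to the $q$-th Hermite polynomial of a normal variable. The $(1-\delta)$-quantile of the modulus of this Gaussian chaos is equivalent to $(2L)^{q/2}$. We show that the guess is right for $q=1$ only. Degeneracy carries information about $P$, and using it reduces the constant from $2^{q/2}$ to the order of $\sqrt q$.

Section~\ref{sec:estimator} defines the optimal constant and the estimator. Section~\ref{sec:main} contains the matching upper and lower bounds, the estimates on the constant, and the extension to contaminated samples. PWMs and the tail index are treated in Section~\ref{sec:xi}, and the proofs are gathered in Section~\ref{sec:proofs}.

\section{Empirical likelihood estimators}\label{sec:estimator}

We begin with the constant. For two vectors $a,b$ of the same finite length, with positive entries, and for $\lambda\in[0,1]$, let
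\[
H_{a,b}(\lambda)=\Bigg\{\sum_j\left(\frac{1-\lambda}{a_j}+\frac{\lambda}{b_j}\right)^{-1}\Bigg\}^{-1},\qquad H^{(q)}_{a,b}=H_{a^{\otimes q},b^{\otimes q}},
\]
where $a^{\otimes q}$ has entries $a_{j_1}\cdots a_{j_q}$. With $\beta_s$ denoting a $\mathrm{Beta}(s,1-s)$ variable, set
\begin{equation}\label{eq:cq}
\Gamma(a,b)=\sup_{0<s<1}E\,H_{a,b}(\beta_s),\qquad
c_q=\sup_{a,b}\left\{\frac{\max_{\lambda}H^{(q)}_{a,b}(\lambda)}{\Gamma(a,b)^q}\right\}^{1/2}.
\end{equation}
In the proofs, $(a,b)$ encodes a pair of nearby laws. The quantity $\Gamma(a,b)$ is their Chernoff information to first order. The numerator measures how far apart the two values of $\theta$ can be when the kernel is degenerate under both laws.

The estimator depends on $\delta$, on $q$, on an upper bound $\nO\geq0$ for the number of outliers, and on two tuning constants $\gamma\in(0,1/(4q)]$ and $K_0\geq1$. Let
\[
L=\log(1/\delta),\qquad \ell=\left(\sqrt L+\sqrt{2\nO}\right)^2,\qquad \eta=\ell/n .
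\]
Write $[n]=\{1,\dots,n\}$. A probability vector $p=(p_0,p_1,\dots,p_n)$ is \emph{admissible} if
\begin{equation}\label{eq:adm}
\sum_{i=1}^n\log\frac1{np_i}\leq L+3\gamma\ell\qquad\text{and}\qquad p_0\geq\gamma\eta/2 .
\end{equation}
The atom $0$ stands for the part of $P$ that the sample has missed. An array $f$ on $[n]^k$ has a unique extension to $\{0,\dots,n\}^k$ that is centred under $p$ in each variable. We denote by $\|f\|_p$ the $L^2(p^{\otimes k})$ norm of this extension. Equivalently, $\|\cdot\|_p$ is the $k$-th Hilbert tensor power of the norm given on $\mathbb R^n$ by
\begin{equation}\label{eq:norm}
\|f\|_p^2=\sum_{i=1}^np_if_i^2+\frac1{p_0}\Big(\sum_{i=1}^np_if_i\Big)^2 .
\end{equation}
A function on the $k$-subsets of $[n]$ is identified with a symmetric array on $[n]^k$ that vanishes whenever two indices coincide.

\begin{definition}
A \emph{fit} consists of an admissible $p$, a set $O\subset[n]$ with $|O|\leq \nO$, a real number $t$, and functions $f_k$ on the $k$-subsets of $[n]$, for $q\leq k\leq m$, such that
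\begin{equation}\label{eq:fit}
\Psi\big((X_i)_{i\in F}\big)=t+\sum_{k=q}^m\ \sum_{I\subset F,\,|I|=k}f_k(I)\qquad\text{for all }F\subset[n]\setminus O,\ |F|=m .
\end{equation}
Its \emph{centre} is $t$ and its \emph{radius} is
\[
r=(1+3\sqrt\gamma)^qc_q\binom mq\|f_q\|_p\,\eta^{q/2}+\sum_{k=q+1}^mK_0^k\binom mk\|f_k\|_p\,\eta^{k/2}.
\]
\end{definition}

A fit is thus a plausible discrete law together with a Hoeffding decomposition that reproduces the observed kernel values. We shall prove that the intervals $[t-r,t+r]$ of all fits have a common point. The estimator is the right end of their intersection,
\begin{equation}\label{eq:est}
\hat\theta_n=\inf_{\text{fits}}\,(t+r).
\end{equation}

Some ingredients of this construction are classical. The first constraint in \eqref{eq:adm} is that of empirical likelihood \citep{Owen}, to which \citet{CVA} added a pseudo-observation. Empirical likelihood was used by \citet{YHWQ} to exploit side information in $U$-statistics, and a related Kullback--Leibler estimator of heavy-tailed means was analysed by \citet{PZ25}. Estimation by intersecting intervals appears in \citet{DLLO}.

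\section{Optimal Bernstein-type bounds for empirical likelihood estimators}\label{sec:main}

We first consider uncontaminated samples, so that $\nO=0$ and $\ell=L$.

\begin{proposition}\label{prop:upper}
Let $q\geq1$ and $\varepsilon>0$. There are constants $\gamma$, $K_0$ and $C$, depending only on $q$ and $\varepsilon$, with the following property. Let $X_1,\dots,X_n$ be i.i.d., and let $\Psi$ be a symmetric kernel of order $m\geq q$ with $v_1=\dots=v_{q-1}=0$ and $v_m<\infty$. If $C\leq L\leq n/(Cm)$, then the estimator \eqref{eq:est} satisfies
\begin{equation}\label{eq:main}
\pr\left\{|\hat\theta_n-\theta|>(c_q+\varepsilon)\binom mq\sqrt{v_q}\left(\frac Ln\right)^{q/2}+C\sqrt{v_m}\left(\frac{mL}n\right)^{(q+1)/2}\right\}\leq\delta .
\end{equation}
When $m=q$, the second term may be omitted.
\end{proposition}

The constant $c_q$ cannot be lowered, even at the price of a larger second term.

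\begin{proposition}\label{prop:lower}
Let $q\geq1$, $0<c<c_q$ and $C>0$. There is $C'$ such that, whenever $m\geq q$ and $C'\leq L\leq n/(C'm)$, one can find a symmetric kernel of order $m$ on a finite set, and two laws under which it is $q$-degenerate, with the following property. Every estimator $\tilde\theta_n$ satisfies, under at least one of the two laws,
\[
\pr\left\{|\tilde\theta_n-\theta|>c\binom mq\sqrt{v_q}\left(\frac Ln\right)^{q/2}+C\sqrt{v_m}\left(\frac{mL}n\right)^{(q+1)/2}\right\}>\delta .
\]
\end{proposition}

\begin{proposition}\label{prop:cq}
We have $c_1=\sqrt2$, and $1\le c_q<2^{q/2}$ for all $q\geq2$. Moreover,
\[
c_q^2\leq48\,q\quad\text{for all }q\ge1,\qquad\text{and}\qquad\liminf_{q\to\infty}\frac{c_q^2}{q}\geq\e .
\]
\end{proposition}

Thus the leading constant of \eqref{eq:BNT}, which grows faster than exponentially in $q$, is replaced by the optimal one, which is below $7\sqrt q$. The second term also has a better dependence on $m$, since the factor $\binom{m-1}q^{1/2}$ has disappeared. For $q=1$, Proposition~\ref{prop:upper} applies to every square-integrable kernel and gives, with probability at least $1-\delta$,
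\begin{equation}\label{eq:q1}
|\hat\theta_n-\theta|\leq(\sqrt2+\varepsilon)\sqrt{\frac{m^2v_1L}{n}}+C\,\frac{m\sqrt{v_m}\,L}{n}.
\end{equation}
This removes the factor $2\e$ from \eqref{eq:BNT}. It matches the tails of the limit $\mathcal N(0,m^2v_1)$ of $\sqrt n(U_n-\theta)$ \citep{Hoeffding}, and extends the guarantee of \citet{LV} to kernels of any order.

\begin{remark}
Unlike the estimator of \citet{BNT}, ours takes $q$ as an input. Underestimating $q$ does not affect the rate: by \eqref{eq:rem} below, the estimator built with $q=1$ has error at most $C^{q'}\sqrt{v_m}(mL/n)^{q'/2}$ on a $q'$-degenerate kernel. We do not know whether a single estimator attains all the constants $c_q$, and we have no closed form for $c_q$ when $q\geq2$. The constant $C$ has not been optimised, and we do not claim that \eqref{eq:est} can be computed efficiently.
\end{remark}

We now allow an adversary to inspect the sample and replace up to $\nO$ observations. This includes the model of \citet{LL}, under which \citet{BNT} treat non-degenerate kernels with $\nO\leq\lceil L\rceil/4$.

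\begin{proposition}\label{prop:outliers}
Let $\Psi$ and the constants be as in Proposition~\ref{prop:upper}, and suppose that the observations differ from an i.i.d.\ sample in at most $\nO$ positions. If $C\leq\ell\leq n/(Cm)$, then \eqref{eq:main} holds with $\ell=(\sqrt L+\sqrt{2\nO})^2$ in place of $L$.
\end{proposition}

In particular, the leading constant remains optimal when $\nO=o(L)$.

\section{Gaussian deviation bounds for PWMs and the tail index}\label{sec:xi}

For real data with a finite variance, \eqref{eq:q1} applies to the kernel that returns the $k$-th order statistic of $m$ observations, and hence to every PWM.

Suppose now that $P$ is a generalized extreme value distribution with tail index $\xi<1/2$. For $j\in\{1,2,4\}$, let $\Phi_j(x_1,\dots,x_4)$ be the average of $\max_{i\in I}x_i$ over the $j$-subsets $I$ of $[4]$. Put
\[
\Psi_y=\Phi_4-\Phi_2-y(\Phi_2-\Phi_1),\qquad d=E(\Phi_2-\Phi_1)>0,\qquad z=2^\xi .
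\]
Then $E(\Phi_4-\Phi_2)=dz$ \citep[Remark~2.2]{FdH}. By the delta method, the estimator of $\xi$ obtained by inserting $U$-statistics in this identity has asymptotic standard deviation $\tau/\sqrt n$, where $\tau=4\sqrt{v_1(\Psi_z)}/(dz\log2)$.

To keep this constant in finite samples, we use a one-step correction. Each of the three estimators below is \eqref{eq:est} with $q=1$, $\nO=0$ and level $\delta/3$. From the first $\lceil\alpha n\rceil$ observations, estimate $dz$ and $d$; call the second estimate $\hat d$ and the ratio $\hat z$. From the other observations, compute the estimate $\hat\theta$ of the mean of $\Psi_{\hat z}$. Set $\hat\xi_n=\log_2(\hat z+\hat\theta/\hat d)$, or $\hat\xi_n=0$ if this is undefined.

\begin{proposition}\label{prop:xi}
For every $\varepsilon>0$, one can choose $\alpha$ and the tuning constants, depending only on $\varepsilon$, so that
\[
\pr\left\{|\hat\xi_n-\xi|>(\sqrt2+\varepsilon)\,\tau\sqrt{\frac Ln}+C\frac Ln\right\}\leq\delta
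\]
whenever $C\leq L\leq n/C$, where $C$ depends only on $\varepsilon$ and $P$.
\end{proposition}

\section{Proofs}\label{sec:proofs}

We write $A[\mu]=\langle\mu,A\mu\rangle$ for a symmetric matrix $A$, and $\one$ for an array of ones. We repeatedly use Euler's beta integral in the form
\begin{equation}\label{eq:beta}
E\left\{\left(\frac{1-\beta_s}{x}+\frac{\beta_s}{y}\right)^{-1}\right\}=x^{1-s}y^s,\qquad x,y>0 .
\end{equation}
For a positive vector $(p_i)_{i\in V}$ with sum less than one, let $A_p=\diag(1/p_i)-\one\one^\top$. Its inverse is $\diag(p_i)+pp^\top/(1-\sum_{V}p_i)$, which is the matrix of the quadratic form \eqref{eq:norm} when $V=[n]$. Consequently, for arrays $f$ on $[n]^k$ and $M$ supported on $V^k$, with $V\subset[n]$,
\begin{equation}\label{eq:dual}
|\langle M,f\rangle|\leq A_p^{\otimes k}[M]^{1/2}\,\|f\|_p .
\end{equation}
The first lemma connects these matrices with \eqref{eq:cq}.

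\begin{lemma}\label{lem:forms}
Let $A,B$ be positive definite matrices indexed by a finite set $V$. There are positive vectors $a,b$ such that, for all $k\geq1$ and $\lambda\in[0,1]$,
\begin{align}
H^{(k)}_{a,b}(\lambda)&=\min_{\langle M,\one\rangle=1}\left\{(1-\lambda)A^{\otimes k}[M]+\lambda B^{\otimes k}[M]\right\},\label{eq:min}\\
\max_\lambda H^{(k)}_{a,b}(\lambda)&=\min_{\langle M,\one\rangle=1}\max\left\{A^{\otimes k}[M],B^{\otimes k}[M]\right\}.\label{eq:minmax}
\end{align}
Every pair $(a,b)$ arises in this way. If $A=A_p$ and $B=A_{p'}$, then $H_{a,b}=D/(1-D)$, where
\begin{equation}\label{eq:D}
D(\lambda)=(1-\lambda)\Big(1-\sum_{V}p_i\Big)+\lambda\Big(1-\sum_{V}p'_i\Big)+\sum_{V}\frac{\lambda(1-\lambda)(p_i-p_i')^2}{(1-\lambda)p_i'+\lambda p_i}.
\end{equation}
Moreover, $E\,D(\beta_s)=1-\sum_Vp_i^{1-s}(p_i')^s$ and $\max_\lambda D(\lambda)\leq2E\,D(\beta_{1/2})$.
\end{lemma}

\begin{proof}
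Take a basis $(u_j)$ that is orthogonal for both forms. Set $a_j=\langle u_j,\one\rangle^2/A[u_j]$ and $b_j=\langle u_j,\one\rangle^2/B[u_j]$, dropping the indices with $\langle u_j,\one\rangle=0$. The tensor basis diagonalises $A^{\otimes k}$ and $B^{\otimes k}$, so \eqref{eq:min} follows from the Cauchy--Schwarz inequality and its equality case. The minimax theorem gives \eqref{eq:minmax}. A given pair is obtained from $A=\diag(1/a_j)$ and $B=\diag(1/b_j)$.

For $A_p$ and $A_{p'}$, the minimum \eqref{eq:min} with $k=1$ equals $1/G(\lambda)-1$, where $G(\lambda)=\sum_V\{(1-\lambda)/p_i+\lambda/p_i'\}^{-1}$. Subtracting each term of $G$ from $(1-\lambda)p_i+\lambda p_i'$ shows that $G=1-D$. The expectation of $D(\beta_s)$ then follows from \eqref{eq:beta}. Finally, $p_i'/\lambda+p_i/(1-\lambda)\geq(\sqrt{p_i}+\sqrt{p_i'})^2$, so each term of the last sum in \eqref{eq:D} is at most $(\sqrt{p_i}-\sqrt{p_i'})^2$. Hence $D\leq2-2\sum_V\sqrt{p_ip_i'}$.
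\end{proof}

Propositions~\ref{prop:upper} and~\ref{prop:outliers} rest on the next two lemmas. In both, we assume $C\leq\ell\leq n/(Cm)$ with $C$ large enough in terms of $q$ and $\gamma$. The letter $K$ denotes constants that depend only on $q$ and $\gamma$, and not on $C$. We use that $0<c_q<\infty$; this is part of Proposition~\ref{prop:cq}, whose proof does not rely on these two lemmas. The function $\phi(w)=w-1-\log w$ satisfies the elementary inequalities
\begin{equation}\label{eq:phi}
\log w\leq\sqrt{2\phi(w)},\qquad w\leq2\phi(w)+2,\qquad(w-1)^2\leq2\max(1,w)\,\phi(w),
\end{equation}
as well as $\phi\geq1/6$ outside $[1/2,2]$ and $\phi(w)\geq w/\e$ for $w\geq4$.

\begin{lemma}\label{lem:fits}
There is $K_0$, depending only on $q$ and $\gamma$, such that any two fits of the same kernel values satisfy $|t-t'|\leq r+r'$.
\end{lemma}

\begin{proof}
Primes refer to the second fit. Every estimate proved for the first fit holds for the second as well. Let $V=[n]\setminus(O\cup O')$, $w_i=np_i$ and $L_1=L+3\gamma\ell$. By \eqref{eq:adm},
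\begin{equation}\label{eq:budget}
np_0+\sum_{i=1}^n\phi(w_i)\leq L_1\leq2\ell .
\end{equation}

\emph{Step 1: a signed measure close to both fits.}
By \eqref{eq:phi} and the Cauchy--Schwarz inequality, $\sum_{[n]\setminus V}\log w_i\leq2\sqrt{\nO L_1}$. Therefore $\sum_V\log w_i\geq-L_1-2\sqrt{\nO L_1}$. Since $w^{1-s}(w')^s\geq1+(1-s)\log w+s\log w'$, we get, for all $s$,
\[
1-\sum_Vp_i^{1-s}(p_i')^s\leq\frac{2\nO+L_1+2\sqrt{\nO L_1}}n\leq(1+2\sqrt\gamma)^2\eta=:\eta_1 .
\]
Apply Lemma~\ref{lem:forms} to $A_p$ and $A_{p'}$ on $V$. It gives $\Gamma(a,b)\leq\eta_1/(1-2\eta_1)$. By \eqref{eq:cq} and \eqref{eq:minmax}, there is an array $M$ on $V^q$ with
\begin{equation}\label{eq:M}
\langle M,\one\rangle=1,\qquad\max\left\{A_p^{\otimes q}[M],A_{p'}^{\otimes q}[M]\right\}\leq c_q^2\left(\frac{\eta_1}{1-2\eta_1}\right)^q .
\end{equation}
It remains to turn \eqref{eq:fit} into an identity on $V^q$ that can be paired with $M$.

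\emph{Step 2: three operations on arrays.}
Let $S=\{i\in V:w_i,w_i'\in[1/2,2]\}$ and $S^c=[n]\setminus S$. From \eqref{eq:phi} and \eqref{eq:budget},
\[
\max_{i\in[n]}p_i\leq6\eta,\qquad|S^c|\leq2\nO+24\ell\leq25\ell,\qquad p_0+\sum_{S^c}p_i\leq54\eta .
\]
In particular, $|S|-m\geq n/2$. As $\|\cdot\|_p$ is a Hilbert tensor norm, a linear map acting on one variable keeps its operator norm when other variables are present. We use three operations.

(i) \emph{Restricting a variable to $S$ or to $S^c$} has norm at most $K$. Indeed, \eqref{eq:norm} gives $\|f\one_{S^c}\|_p^2\leq(1+\sum_{S^c}p_i/p_0)\|f\|_p^2$, and $f\one_S=f-f\one_{S^c}$.

(ii) \emph{Averaging out a variable}, that is $f\mapsto n^{-1}\sum_Sf_i$, has norm at most $8\sqrt\eta$. Indeed, the extension of $f$ is centred, so this average equals $\sum_{i=0}^n(\one_{\{i\in S\}}/n-p_i)f_i$, and
\[
\sum_{i=0}^n\frac{(\one_{\{i\in S\}}/n-p_i)^2}{p_i}\leq54\eta+\frac1n\sum_S4\phi(w_i)\leq62\eta .
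\]

(iii) \emph{Appending a new distinct variable.} Let $f$ be an array on $[n]^j$, with $0\leq j<q$, that vanishes when two indices coincide. Put $f^+(i_1,\dots,i_{j+1})=f(i_1,\dots,i_j)\one_{\{i_{j+1}\notin\{i_1,\dots,i_j\}\}}$. Then
\begin{equation}\label{eq:append}
\|f^+-f\otimes\one\|_p\leq K\|f\|_p,\qquad\|f^+\|_p\leq K\eta^{-1/2}\|f\|_p .
\end{equation}
To see this, note that $f\otimes\one-f^+$ is a sum of $j$ arrays. Each is obtained by applying the map $(u_i)\mapsto(u_i\one_{\{i=i'\}})$ to one variable of $f$. The image of $u$ has squared norm
\[
\sum_ip_i^2u_i^2+\frac2{p_0}\sum_ip_i^3u_i^2+\frac1{p_0^2}\Big(\sum_ip_i^2u_i\Big)^2\leq K\sum_ip_iu_i^2,
\]
because $p_i\leq Kp_0$. This proves the first bound in \eqref{eq:append}. The second follows since $\|\one\|_p^2\leq1/p_0$ in one variable.

Let $\iota$ be the indicator of the $q$-tuples with distinct entries. It is obtained from the scalar $1$ by applying (iii) $q$ times, so telescoping gives $\|\iota-\one\|_p\leq K\eta^{-(q-1)/2}$. By \eqref{eq:dual} and \eqref{eq:M},
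\begin{equation}\label{eq:iota}
\langle M,\iota\rangle\geq1-K\sqrt\eta .
\end{equation}

\emph{Step 3: from $m$ variables to $q$.}
This step is a finite population analogue of the truncated expansions behind higher order influence functions \citep{RLTV}. Fix a $q$-set $J\subset[n]$ and $q\leq k\leq m$. For $I\subset J$, let $U_{I,k}$ be the uniform law on the $k$-sets $F$ with $I\subset F\subset I\cup S$. For $I'\subset J$, the probability $U_{I,k}(F\supset I')$ equals $1$ if $I'\subset I$, and is at most $2m/n$ otherwise. The $2^q\times2^q$ matrix of these probabilities is therefore entrywise within $2m/n$ of the fixed invertible matrix $(\one_{\{I'\subset I\}})$. As $m/n$ is small, its inverse has norm at most $K$. Hence there are unique coefficients $\alpha_I$, with $|\alpha_I|\leq Kk^q$, such that the signed measure $\mu_{J,k}=\sum_{I\subset J}\alpha_IU_{I,k}$ satisfies
\begin{equation}\label{eq:mu}
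\mu_{J,k}(F\supset I')=\binom k{|I'|}\Big/\binom q{|I'|}\qquad\text{for all }I'\subset J .
\end{equation}
Once the elements of $J$ are ordered, the coefficients depend on $J$ only through the set of positions occupied by elements of $S$.

Consider a signed measure on the $k$-subsets of $J\cup S$ that is invariant under permutations of $S\setminus J$. It is determined by the masses of the events $\{F\cap J=I'\}$, and hence, by inclusion--exclusion, by those of the events $\{F\supset I'\}$. Two facts then follow from \eqref{eq:mu}. First, $\mu_{J,q}$ is the point mass at $J$. Second, $\mu_{J,k}$ is the image of $\mu_{J,m}$ under the choice of a uniform $k$-subset of $F$, since this choice retains a given $I'\subset F$ with probability $\binom k{|I'|}/\binom m{|I'|}$.

Define $g_k(J)=\int f_k\,d\mu_{J,k}$, so that $g_q=f_q$. For $J\subset V$, the measure $\mu_{J,m}$ has mass one and is carried by subsets of $V$. Integrating \eqref{eq:fit} for both fits gives
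\begin{equation}\label{eq:identity}
(t-t')\,\iota=\sum_{k=q}^m\binom mk(g_k'-g_k)\qquad\text{on }V^q .
\end{equation}

Since $f_k$ vanishes when two indices coincide, $\int f_k\,dU_{I,k}$ is obtained by applying (ii) to $k-|I|$ variables of $f_k$, evaluating at $I$, and multiplying by
\[
\prod_{j=0}^{k-|I|-1}\frac n{|S\setminus I|-j}\leq2^k .
\]
Split $g_k$ according to the positions of $I$ and of $J\cap S$ within the ordered tuple $J$. This gives $4^q$ arrays. Each is obtained from $f_k$ by $k-|I|$ operations (ii), then $q-|I|$ operations (iii), then $q$ operations (i), and multiplication by a scalar of modulus at most $Kk^q2^k$. Thus
\begin{equation}\label{eq:gk}
\|g_k\|_p\leq Kk^q16^k\eta^{(k-q)/2}\|f_k\|_p .
\end{equation}

Finally, pair \eqref{eq:identity} with $M$. By \eqref{eq:dual}, \eqref{eq:M} and \eqref{eq:iota}, and since $\eta$ is small,
\[
|t-t'|\leq(1+3\sqrt\gamma)^qc_q\,\eta^{q/2}\sum_{k=q}^m\binom mk\left(\|g_k\|_p+\|g_k'\|_{p'}\right).
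\]
Using $g_q=f_q$, and \eqref{eq:gk} for $k>q$, we see that this is at most $r+r'$ for a suitable $K_0$.
\end{proof}

Fits always exist: take $p_0=\gamma\eta/2$, equal weights on $[n]$ and any $t$, and put the remainder of \eqref{eq:fit} into $f_m$. By Lemma~\ref{lem:fits}, $\hat\theta_n$ is finite and
\begin{equation}\label{eq:helly}
|\hat\theta_n-t|\leq r\qquad\text{for every fit.}
\end{equation}
For fixed $p$ and $O$, the infimum of $t+r$ is a finite convex function of the array of kernel values, hence continuous. So $\hat\theta_n$ is an upper semicontinuous function of this array, and is measurable.

We now look for a fit with centre $\theta$ and a small radius. When $v_1=\dots=v_{q-1}=0$, the Hoeffding decomposition reads
\[
\Psi(x_1,\dots,x_m)=\theta+\sum_{k=q}^m\ \sum_{I\subset[m],\,|I|=k}h_k(x_I)\qquad P^{\otimes m}\text{-almost everywhere},
\]
where $h_k$ is symmetric and centred in each variable. With $\sigma_k^2=\int h_k^2\,dP^{\otimes k}$, we have $v_q=\sigma_q^2$ and $v_m=\sum_k\binom mk\sigma_k^2$. For an i.i.d.\ sample, the choice $t=\theta$, $O=\emptyset$ and $f_k(I)=h_k(X_I)$ satisfies \eqref{eq:fit} almost surely. Only the weights remain to be found. We condition on an event and reveal the observations one at a time, as in the method of \citet{Marton}, and use the successive likelihood ratios as weights.

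\begin{lemma}\label{lem:weights}
Let $X_1,\dots,X_n$ be i.i.d.\ and $f_k(I)=h_k(X_I)$. Let $\mathcal E$ be an event determined by the sample with $\pr(\mathcal E)>\delta$, and let $Q=\pr(\cdot\mid\mathcal E)$. There are a random vector $p$ and an event $\mathcal G$, with $Q(\mathcal G)\geq1-3\gamma$, such that $p$ is admissible on $\mathcal G$ and
\[
E_Q\left(\|f_k\|_p^2\,\one_{\mathcal G}\right)\leq\pi_k\sigma_k^2,\qquad\pi_k=\sum_{j=0}^k\binom kjj!\,\gamma^{2j},\qquad q\le k\le m .
\]
\end{lemma}

\begin{proof}
Let $\mathcal F_i=\sigma(X_1,\dots,X_i)$ and $Z_i=\pr(\mathcal E\mid\mathcal F_i)$. Under $Q$, the conditional law of $X_i$ given $\mathcal F_{i-1}$ has a density $d_i$ with respect to $P$, with $d_i(X_i)=Z_i/Z_{i-1}$. Put $w_i=1/d_i(X_i)$. Then $E_Q(w_i)\leq1$, and $\prod_iw_i=\pr(\mathcal E)$ holds $Q$-almost surely. Hence
\begin{equation}\label{eq:w}
\sum_{i=1}^n\log\frac1{w_i}\leq L,\qquad E_Q\sum_{i=1}^n\phi(w_i)\leq L .
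\end{equation}
Let $\Lambda=\gamma^{-2}$ and $\tilde w_i=\min(w_i,\Lambda)$, and define random measures on $\mathcal X$ by
\[
\zeta_i=\tilde w_i\,\delta_{X_i}+(1-\Lambda d_i)_+P,\qquad\Delta_i=\zeta_i-P .
\]
The first part of $\zeta_i$ has conditional mean $\min(1,\Lambda d_i)P$, and the second is $\mathcal F_{i-1}$-measurable. Thus, for $u\in L^2(P)$,
\begin{equation}\label{eq:mart}
E_Q(\zeta_i\mid\mathcal F_{i-1})=P,\qquad E_Q\Big\{\Big(\int u\,d\Delta_i\Big)^2\,\Big|\,\mathcal F_{i-1}\Big\}\leq\Lambda\int u^2\,dP .
\end{equation}
Set $W=\gamma\ell+\sum_i\zeta_i(\mathcal X)$, $p_i=\tilde w_i/W$ for $i\in[n]$, and $p_0=1-\sum_{i=1}^np_i\geq\gamma\ell/W$.

\emph{Admissibility.}
Let $\mathcal G$ be the event that the first inequality in \eqref{eq:w} holds, that $|\sum_i\Delta_i(\mathcal X)|\leq\gamma\ell$, and that $\sum_i\log(w_i/\tilde w_i)\leq\gamma\ell$. The sum $\sum_i\Delta_i(\mathcal X)$ has martingale increments $\tilde w_i-E_Q(\tilde w_i\mid\mathcal F_{i-1})$. By \eqref{eq:phi} and \eqref{eq:w}, its variance is at most $E_Q\sum_i(\tilde w_i-1)^2\leq2\Lambda L$. Also, $\log(w/\Lambda)\leq w/(\e\Lambda)\leq\phi(w)/\Lambda$ for $w\geq\Lambda$. The Chebyshev and Markov inequalities give, for $\ell\geq\gamma^{-5}$,
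\[
Q(\mathcal G^c)\leq\frac{2\Lambda L}{\gamma^2\ell^2}+\frac L{\Lambda\gamma\ell}\leq3\gamma .
\]
On $\mathcal G$ we have $n\leq W\leq n+2\gamma\ell\le 2n$. Hence $p_0\geq\gamma\eta/2$ and
\[
\sum_{i=1}^n\log\frac1{np_i}\leq n\log\frac Wn+L+\gamma\ell\leq L+3\gamma\ell .
\]

\emph{A multilinear estimate.}
Write $\zeta_J$ and $\Delta_I$ for products of these measures over sets of indices. By \eqref{eq:mart}, $E_Q(\zeta_J)=P^{\otimes J}$, so the integrals below are almost surely finite and unaffected by null sets of the powers of $P$. Fix $J\subset[n]$. For each $I\subset[n]\setminus J$, let $u_I$ be a deterministic square-integrable function of $(x_i)_{i\in I\cup J}$. We claim that
\begin{equation}\label{eq:multi}
E_Q\int\Big(\sum_I\int u_I\,d\Delta_I\Big)^2d\zeta_J\leq\sum_I\Lambda^{|I|}\int u_I^2\,dP^{\otimes(I\cup J)} .
\end{equation}
We argue by induction on the largest index $i$ that occurs, and condition on $\mathcal F_{i-1}$. If $i\in J$, this replaces $\zeta_i$ by $P$, and we apply the induction hypothesis for each fixed $x_i$. If $i\notin J$, the inner sum is $Y_0+\int Y_1(x_i)\,\Delta_i(dx_i)$, where $Y_0$, $Y_1$ and $\zeta_J$ are $\mathcal F_{i-1}$-measurable. By \eqref{eq:mart}, its conditional second moment is at most $Y_0^2+\Lambda\int Y_1^2\,dP$. We then apply the induction hypothesis to $Y_0$ and to each $Y_1(x_i)$. This proves \eqref{eq:multi}.

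\emph{The norms.}
Let $\mathcal Y$ be the disjoint union of $[n]$ and of $n$ copies of $\mathcal X$. Let $\zeta$ give mass $\tilde w_i$ to the point $i$ and equal $(1-\Lambda d_i)_+P$ on the $i$-th copy. The point $i$ has label $i$ and location $X_i$, while an element $x$ of the $i$-th copy has label $i$ and location $x$. Define $\bar h$ on $\mathcal Y^k$ as $h_k$ of the locations if the labels are distinct, and as $0$ otherwise.

Add to $\mathcal Y$ one point of mass $\gamma\ell$, divide the measure by $W$, and extend $\bar h$ so that it is centred in each variable. The squared $L^2$ norm of this extension is
\begin{equation}\label{eq:T}
W^{-k}\sum_{j=0}^k\binom kj(\gamma\ell)^{-j}\,T_j,\qquad T_j=\int\Big(\int\bar h\,d\zeta^{\otimes j}\Big)^2d\zeta^{\otimes(k-j)} .
\end{equation}
Now merge all points outside $[n]$ into a single atom $0$, and take the corresponding conditional expectation in each variable. The resulting array is centred under $p$ in each variable and equals $f_k$ on $[n]^k$. By Jensen's inequality, $\|f_k\|_p^2$ is at most \eqref{eq:T}.

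Split $T_j$ according to the labels of the outer variables. There are at most $n^{k-j}$ ordered choices of distinct labels. For a choice with label set $J$, the inner integral is $j!\sum_I\int h_k\,d\zeta_I$, the sum being over the $j$-subsets of $[n]\setminus J$. As $h_k$ is centred in each variable, $\zeta_I$ may be replaced by $\Delta_I$. Then \eqref{eq:multi} yields
\[
E_Q(T_j)\leq n^{k-j}(j!)^2\binom nj\Lambda^j\sigma_k^2\leq n^kj!\,\Lambda^j\sigma_k^2 .
\]
The lemma follows, since $W\geq n$ on $\mathcal G$ and $\Lambda/(\gamma\ell)\leq\gamma^2$.
\end{proof}

\begin{proof}[Proof of Propositions~\ref{prop:upper} and~\ref{prop:outliers}]
Let $R$ be the infimum of the radii of the fits of the uncontaminated sample that have $t=\theta$ and $O=\emptyset$. It is measurable by the argument used for $\hat\theta_n$. Each such fit becomes a fit of the observed sample when $O$ is taken to be the set of modified positions. Hence $|\hat\theta_n-\theta|\leq R$ by \eqref{eq:helly}. Let
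\[
r_0=(1+3\sqrt\gamma)^qc_q\binom mq\sqrt{\pi_qv_q}\,\eta^{q/2}+\sum_{k=q+1}^mK_0^k\binom mk\sqrt{\pi_k}\,\sigma_k\,\eta^{k/2},
\]
and $\mathcal E=\{R>r_0/(1-3\gamma)\}$. If $\pr(\mathcal E)>\delta$, then Lemma~\ref{lem:weights} and the Cauchy--Schwarz inequality give
\[
r_0\geq E_Q(R\,\one_{\mathcal G})>\frac{r_0}{1-3\gamma}\,Q(\mathcal G)\geq r_0,
\]
a contradiction. So $\pr(\mathcal E)\leq\delta$.

It remains to bound $r_0$. Since $\gamma\leq1/(4q)$, we have $\pi_q\leq1/(1-\gamma)$, and $\pi_k\leq2\,k!$ for all $k$. Choose $\gamma$ so that
\[
(1+3\sqrt\gamma)^q(1-\gamma)^{-1/2}(1-3\gamma)^{-1}c_q\leq c_q+\varepsilon .
\]
The sum over $k>q$ is at most
\begin{equation}\label{eq:rem}
\sqrt2\sum_{k=q+1}^m\left\{\binom mk\sigma_k^2\right\}^{1/2}\left(K_0\sqrt{m\eta}\right)^k .
\end{equation}
If $C\geq4K_0^2$, then $K_0\sqrt{m\eta}\leq1/2$, and \eqref{eq:rem} is at most $2\sqrt{2v_m}\,(K_0^2m\eta)^{(q+1)/2}$. The sum is empty when $m=q$. Enlarging $C$ completes the proof.
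\end{proof}

Two more lemmas are needed for Propositions~\ref{prop:lower} and~\ref{prop:cq}.

\begin{lemma}\label{lem:partial}
Let $a,b$ be positive vectors and $H=H_{a,b}$.

(i) There are positive numbers $\alpha,\alpha',e_j,\tau_j$, finitely many, such that
\begin{equation}\label{eq:pf}
H(\lambda)=\alpha(1-\lambda)+\alpha'\lambda+\sum_j\frac{e_j\lambda(1-\lambda)}{1-\lambda+\lambda\tau_j}.
\end{equation}
Dividing $b$ by a positive constant multiplies every $\tau_j$ by that constant.

(ii) There is a measure $\nu$ on $[0,1]$, of mass $E\,H(\beta_{1/2})$, such that for $0<\lambda<1$,
\[
H(\lambda)=2\int k_w(\lambda)\,\nu(dw),\qquad k_w(\lambda)=\left\{\frac{w^2}\lambda+\frac{(1-w)^2}{1-\lambda}\right\}^{-1}=\left\{1+\frac{(\lambda-w)^2}{\lambda(1-\lambda)}\right\}^{-1}.
\]
In particular, $H\leq2\Gamma(a,b)$.

(iii) If $H_{a,b}\geq H_{a',b'}$ on $[0,1]$, then $H^{(q)}_{a,b}\geq H^{(q)}_{a',b'}$ on $[0,1]$.
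\end{lemma}

\begin{proof}
(i) We have $H(\lambda)=\lambda/F\{(1-\lambda)/\lambda\}$, where $F(z)=\sum_ja_j/(z+a_j/b_j)$. The function $F$ has negative derivative between its poles. Its zeros are therefore simple, there is one between any two consecutive poles, and we may write them as $-\tau_j$ with $\tau_j>0$. The residues of $1/F$ at these points are negative; call them $-e_j\tau_j$. Partial fractions give
\[
\frac1{F(z)}=\frac{z}{\sum_ja_j}+\frac1{F(0)}+\sum_j\frac{e_jz}{z+\tau_j},
\]
which is \eqref{eq:pf}. The scaling property is clear from the definition of $F$.

(ii) Each term of \eqref{eq:pf} is a positive multiple of some $k_w$, so it suffices to check that $E\,k_w(\beta_{1/2})=1/2$. With $x=(1-w)^2$ and $y=w^2$,
\[
(x-y)^2k_w(\lambda)=(1-\lambda)x+\lambda y-\{(1-\lambda)/x+\lambda/y\}^{-1}.
\]
By \eqref{eq:beta}, $(1-2w)^2E\,k_w(\beta_{1/2})=(1-2w)^2/2$. The cases $w\in\{0,1/2,1\}$ follow by continuity.

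(iii) Let $G_{a,b}(x,y)=\sum_j(x/a_j+y/b_j)^{-1}$. By homogeneity, the assumption means that $G_{a,b}\leq G_{a',b'}$ on the positive quadrant. For any other pair $(u,u')$, we have $G_{a\otimes u,b\otimes u'}(x,y)=\sum_iG_{a,b}(x/u_i,y/u_i')$. We may thus replace the $q$ factors one at a time.
\end{proof}

The second lemma is a finite sample converse to Chernoff's bound; see \citet{ZL} for results of this kind. It is only a tool here, and we give a proof because we need it for measures that are not normalised.

\begin{lemma}\label{lem:overlap}
Let $a,b$ be positive vectors, each with sum at most $\Lambda$, and let $\rho=\min_{0\leq s\leq1}\sum_ja_j^{1-s}b_j^s$. Then, for all $N\geq1$,
\[
\sum\min\left(a^{\otimes N},b^{\otimes N}\right)\geq\frac{\rho^{N+1}}{4N\Lambda}.
\]
\end{lemma}

\begin{proof}
Let $\rho_s=\sum_ja_j^{1-s}b_j^s$. Under $\pr_s$, let $Y_1,\dots,Y_N,Y_1'$ be independent copies of $\log(a_j/b_j)$, where $j$ has law $a_j^{1-s}b_j^s/\rho_s$. Put $T=\sum_{i=1}^NY_i$ and $\chi(x)=\min(\e^{sx},\e^{-(1-s)x})$. For every $s$, the sum to be bounded equals $\rho_s^NE_s\chi(T)$.

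If $\pr_0(T\leq0)\geq1/2$ or $\pr_1(T>0)\geq1/2$, this is at least $\rho^N/2$, which suffices as $\rho\leq\Lambda$. Otherwise, by continuity, $\pr_s(T\leq0)=1/2$ for some $s$. Let $T'=T-Y_1+Y_1'$. The Efron--Stein inequality, applied to $\one_{\{T\leq0\}}$, gives $1/4\leq N\pr_s(T\leq0<T')$. On the event $\{T\leq0<T'\}$,
\[
1=\big\{\chi(T)\e^{sY_1'}\big\}^{1-s}\big\{\chi(T')\e^{-(1-s)Y_1}\big\}^s\leq(1-s)\chi(T)\e^{sY_1'}+s\chi(T')\e^{-(1-s)Y_1}.
\]
Now $T$ is independent of $Y_1'$, and $T'$ of $Y_1$. Both exponentials have mean at most $\Lambda/\rho_s$. Hence $1/4\leq N\Lambda E_s\chi(T)/\rho_s$, as required.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We use Le Cam's two-point method. Fix $c'\in(c,c_q)$. By \eqref{eq:cq} and homogeneity, there are $a,b$, $\lambda\in(0,1)$ and $\kappa>0$ such that $\Gamma(a,b)<1-2\kappa$ and $H^{(q)}_{a,b}(\lambda)>(c')^2$. After multiplying $b$ by a constant close to one, we may assume that no $\tau_j$ in \eqref{eq:pf} equals one.

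\emph{The laws.}
Let $\eta=L/n$. Let $V$ consist of the indices $j$ in \eqref{eq:pf} and one further point $*$, and let $\mathcal X=V\cup\{0,0'\}$. Define $P$ on $V\cup\{0\}$ and $P'$ on $V\cup\{0'\}$ by
\[
p_0=\eta\alpha,\qquad p'_{0'}=\eta\alpha',\qquad p_j'=\frac{\eta e_j}{(\tau_j-1)^2},\qquad p_j=\tau_jp_j',
\]
the remaining masses being placed at $*$. The function \eqref{eq:D} is then $\eta H_{a,b}$ plus the contribution of $*$, which is non-negative and uniformly $O(\eta^2)$. By Lemma~\ref{lem:forms}, for small $\eta$,
\begin{equation}\label{eq:affinity}
\min_s\sum_Vp_i^{1-s}(p_i')^s\geq\e^{-(1-\kappa)\eta}.
\end{equation}
Let $\vartheta$ be the minimum in \eqref{eq:min} for $A=A_p$, $B=A_{p'}$, $k=q$ and our value of $\lambda$. Since $D/(1-D)\geq\eta H_{a,b}=H_{a/\eta,b/\eta}$, Lemma~\ref{lem:partial}(iii) gives $\vartheta\geq(c')^2\eta^q$.

\emph{The kernel.}
The minimiser $M$ is unique, hence symmetric, and it satisfies
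\[
(1-\lambda)A^{\otimes q}M+\lambda B^{\otimes q}M=\vartheta\one .
\]
Extend $h=(1-\lambda)A^{\otimes q}M$ to $(V\cup\{0\})^q$ so that it is centred under $P$ in each variable. Extend $h'=-\lambda B^{\otimes q}M$ to $(V\cup\{0'\})^q$ in the same way under $P'$. Their $L^2$ norms are $\sigma=(1-\lambda)A^{\otimes q}[M]^{1/2}>0$ and $\sigma'=\lambda B^{\otimes q}[M]^{1/2}>0$. By concavity of the square root, $\sigma+\sigma'\leq\sqrt\vartheta$.

As $h=\vartheta+h'$ on $V^q$, there is a symmetric function $\psi$ on $\mathcal X^q$ equal to $h$ on $(V\cup\{0\})^q$ and to $\vartheta+h'$ on $(V\cup\{0'\})^q$. Let $\Psi(x_1,\dots,x_m)$ be the average of $\psi(x_I)$ over the $q$-subsets $I$ of $[m]$. Under $P$, this kernel is $q$-degenerate, with
\[
\theta=0,\qquad\binom mq\sqrt{v_q}=\sigma,\qquad v_m=\sigma^2\Big/\binom mq\leq\sigma^2\left(\frac qm\right)^q .
\]
The same holds under $P'$, with $\theta=\vartheta$ and $\sigma'$ in place of $\sigma$. The two error thresholds in the statement therefore add up to at most
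\[
\left(c+Cq^{q/2}\sqrt{m\eta}\right)\eta^{q/2}\sqrt\vartheta<c'\eta^{q/2}\sqrt\vartheta\leq\vartheta,
\]
provided $C'$ is large. If an estimator met both thresholds with probability at least $1-\delta$, the two events of success would be disjoint. This would force $\sum\min(P^{\otimes n},(P')^{\otimes n})\leq2\delta$.

\emph{The overlap.}
Let $N=\lceil L\rceil$ and $k=\lceil n/N\rceil$. The last sum is non-increasing in the sample size, so we may bound it from below at size $kN$. Apply Lemma~\ref{lem:overlap} to the restrictions of $P^{\otimes k}$ and $(P')^{\otimes k}$ to $V^k$. By \eqref{eq:affinity}, the sum is at least
\[
\frac1{4N}\,\e^{-(1-\kappa)\eta k(N+1)}\geq\frac1{4N}\exp\left\{-(1-\kappa)L\left(1+\frac1N+\frac{N+1}n\right)\right\}.
\]
This exceeds $2\e^{-L}=2\delta$ when $C'$ is large, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cq}]
\emph{The value of $c_1$.}
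Lemma~\ref{lem:partial}(ii) gives $c_1^2\leq2$. For $a=(1,R)$ and $b=(R,1)$, the function $H_{a,b}$ converges uniformly to $\lambda(1-\lambda)$ as $R\to\infty$. The maximum of this limit is $1/4$, while $E\{\beta_s(1-\beta_s)\}=s(1-s)/2\leq1/8$. Hence $c_1^2=2$. The choice $a=b=(1)$ shows that $c_q\geq1$.

\emph{The strict inequality.}
Taking tensor products of minimisers in \eqref{eq:minmax} shows that $\max_\lambda H^{(k)}_{a,b}$ is submultiplicative in $k$. So $c_q\leq c_2c_1^{q-2}$ for $q\ge2$ and $c_2\leq2$, and it suffices to exclude $c_2=2$.

Suppose that a sequence of pairs with $\Gamma=1$ has $\max H^{(2)}\to4$. By submultiplicativity, $\max H\to2$. Along a subsequence, there are points $\lambda_i\in(0,1)$ converging to some $w$, with $H_i(\lambda_i)\to2$. The measures $\nu_i$ of Lemma~\ref{lem:partial}(ii) have mass at most one, and $k_{w'}(\lambda)\leq\{1+4(\lambda-w')^2\}^{-1}$. They must therefore converge weakly to the point mass at $w$. Thus $H_i\to2k_w$ on $(0,1)$, and dominated convergence gives $2E\,k_w(\beta_s)\leq1$ for all $s$. Since $k_1(\lambda)=\lambda$, $k_0(\lambda)=1-\lambda$ and $E(\beta_s)=s$, this forces $0<w<1$.

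Let $K=3/\min(w,1-w)^2$ and fix $\lambda\in(0,1/2)$. For large $i$, both $H_i(\lambda)$ and $H_i(1-\lambda)$ are at most $K\lambda$. Let $\mu$ and $\mu'$ be the corresponding minimisers in \eqref{eq:min} with $k=1$. Then $A[\mu]$ and $B[\mu']$ are at most $2K\lambda$, while $B[\mu]$ and $A[\mu']$ are at most $K$. Taking $M=\mu\otimes\mu'$ in \eqref{eq:minmax} gives $\max H_i^{(2)}\leq2K^2\lambda$. For small $\lambda$, this is a contradiction.

\emph{The upper bound $48q$.}
Normalise $\Gamma(a,b)=1$. We shall decrease $a$ and $b$ so that Lemma~\ref{lem:overlap} applies with $\Lambda=12$ and $\rho\geq1$. Extend $H$ by
\[
H(x,y)=\Big\{\sum_j(x/a_j+y/b_j)^{-1}\Big\}^{-1}.
\]
This function is homogeneous of degree one and increasing in each argument. It is concave by \eqref{eq:min}. It satisfies $H(x,y)\leq2(x+y)$ and $H(1,1)\geq1$. Let $\kappa,\kappa'\in[0,1)$ be the smallest numbers with $H(1,\kappa)\geq1/12$ and $H(\kappa',1)\geq1/12$, and define
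\[
\frac1{\tilde a_j}=\frac1{a_j}+\frac\kappa{b_j},\qquad\frac1{\tilde b_j}=\frac1{b_j}+\frac{\kappa'}{a_j}.
\]
Both new vectors have sum at most $12$. With $(x,y)=(1-\beta_s,\beta_s)$, identity \eqref{eq:beta} gives
\[
\sum_j\tilde a_j^{1-s}\tilde b_j^s=E(1/\tilde H),\qquad\tilde H=H(x+\kappa'y,\,y+\kappa x).
\]
On the event $\{y<\kappa x\}$, we have $\kappa>0$, so $\tilde H\leq H(1,2\kappa)\leq2H(1,\kappa)=1/6$. The same bound holds on the disjoint event $\{x<\kappa'y\}$. Elsewhere we use $1/\tilde H\geq2-\tilde H$ and, by concavity, $\tilde H\leq H+\kappa x\,\partial_2H+\kappa'y\,\partial_1H$. Therefore
\begin{align*}
E(1/\tilde H)\geq2-E\,H(x,y)&+\left\{4\pr(y<\kappa x)-\kappa E\left(x\,\partial_2H\,\one_{\{y\geq\kappa x\}}\right)\right\}\\
&+\left\{4\pr(x<\kappa'y)-\kappa'E\left(y\,\partial_1H\,\one_{\{x\geq\kappa'y\}}\right)\right\}.
\end{align*}
We claim that both braces are non-negative. By symmetry, it is enough to treat the first, with $\kappa>0$. The ratio $y/x$ has a decreasing density $f(u)$ proportional to $u^{s-1}/(1+u)$. Let $g(u)=f(u)/(1+u)$ and $h(u)=H(1,u)\leq2(1+u)$. Then $g$ is decreasing and $\int_\kappa^\infty g\leq f(\kappa)$. Integrating by parts twice,
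\[
E\left(x\,\partial_2H\,\one_{\{y\geq\kappa x\}}\right)=\int_\kappa^\infty h'g\leq-\int_\kappa^\infty2(1+u)g'(u)\,du=2f(\kappa)+2\int_\kappa^\infty g\leq4f(\kappa).
\]
As $\kappa f(\kappa)\leq\pr(y<\kappa x)$, the claim follows. Thus $\sum_j\tilde a_j^{1-s}\tilde b_j^s\geq1$ for $0<s<1$, and at the endpoints by continuity. A weighted harmonic mean is at least the minimum of its arguments, so Lemma~\ref{lem:overlap} gives, for every $\lambda$,
\[
\frac1{H^{(q)}_{a,b}(\lambda)}\geq\sum\min\left(a^{\otimes q},b^{\otimes q}\right)\geq\sum\min\big(\tilde a^{\otimes q},\tilde b^{\otimes q}\big)\geq\frac1{48q}.
\]

\emph{The lower bound.}
Let $q\geq2$, $\varrho=1-q^{-1/2}$ and $\kappa=\varrho^q/q^2$. Take $a=(1,R)$ and $b=(1/\varrho,\kappa)$. Separating the index $(1,\dots,1)$ from the others,
\[
\frac1{H^{(q)}_{a,b}(\lambda)}\leq\frac1{1-\lambda}+\frac{(1/\varrho+\kappa)^q-\varrho^{-q}}\lambda\leq\frac1{1-\lambda}+\frac2{q\lambda}.
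\]
With $\lambda=q^{-1/2}$, this shows that $\max H^{(q)}_{a,b}\geq1-o(1)$ as $q\to\infty$, uniformly in $R$. For fixed $q$ and $R\to\infty$, $H_{a,b}(\lambda)$ converges uniformly to
\[
y-\frac{\kappa y^2}{\lambda+\kappa y}\leq y-\frac{\varrho^2\kappa}{\lambda+\kappa},\qquad y=1-\lambda q^{-1/2}.
\]
By \eqref{eq:beta}, the mean of the right-hand side at $\lambda=\beta_s$ is
\[
1-\frac uq-\varrho^2\left(\frac\kappa{1+\kappa}\right)^s,\qquad u=s\sqrt q .
\]
Now $\log\{(1+\kappa)/\kappa\}=\sqrt q+O(\log q)$. So the last term is $\{1+o(1)\}\e^{-u}$, uniformly over $u\leq2\log q$; for larger $u$ we discard it. Since $\min_u(u+z\e^{-u})=1+\log z$, we obtain
\[
\lim_{R\to\infty}\Gamma(a,b)\leq1-\frac{1+\log q-o(1)}q .
\]
Raising this to the power $q$ gives $c_q^2\geq\{\e-o(1)\}q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:xi}]
The implied constants depend only on $\varepsilon$ and $P$. Since $\xi<1/2$, all the kernels are square-integrable. By \eqref{eq:q1}, with probability at least $1-2\delta/3$, both $\hat d-d$ and $\hat z-z$ are $O(\sqrt{L/n})$. On this event, $v_4(\Psi_{\hat z})=O(1)$. As $\sqrt{v_1}$ is a seminorm of the kernel, we also have $\sqrt{v_1(\Psi_{\hat z})}=\sqrt{v_1(\Psi_z)}+O(\sqrt{L/n})$.

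Conditionally on the first subsample, $\Psi_{\hat z}$ has mean $d(z-\hat z)$. Apply \eqref{eq:q1} with accuracy $\varepsilon/2$. For small $\alpha$ and large $C$, we get, with conditional probability at least $1-\delta/3$,
\[
|\hat\theta-d(z-\hat z)|\leq4(\sqrt2+\varepsilon)\sqrt{v_1(\Psi_z)L/n}+O(L/n).
\]
Moreover,
\[
\hat z+\frac{\hat\theta}{\hat d}-z=\frac{\hat\theta-d(z-\hat z)}{\hat d}+(z-\hat z)\left(\frac d{\hat d}-1\right),
\]
and the last term is $O(L/n)$. A first order expansion of $\log_2$ at $z$ completes the proof.
\end{proof}

\end{document}
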